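# Estimating a normal mean in a convex set: contractions are minimax to within a constant

Claude

*Autonomous unpublished manuscript*

Call an estimator a contraction if it is Lipschitz with constant one. Suppose that a normal vector has identity covariance, that its mean lies in a closed convex subset of $\mathbb R^n$, and that the loss is squared error. We show that no estimator can improve on the best contraction by more than an absolute constant factor in maximum risk. In fact, for every $n$ and every such set, least squares with some convex penalty is minimax to within this factor. We prove that the penalty exists, but give no efficient way to compute it. Examples show that the exact minimax estimator can have an arbitrarily large Lipschitz constant, and that on a nonconvex cone every contraction can lose a factor of order $n$.

**1. Introduction.** We study how much is lost, in estimating a restricted normal mean, by requiring that the estimate never move faster than the data. For a mean in $[-m,m]$, Casella and Strawderman (1981) proved that $m\tanh(mx)$ is minimax when $m\le m_0\approx1.057$. Two of their other results are confined to estimators with slope below one. Their Theorem 3.2, on dominating maximum likelihood, assumes $m<1$, and the largest slope of $m\tanh(mx)$ is $m^2$. Their condition (4.2) for the three point prior serves in part to keep the slope below one. For $1<m\le m_0$ the minimax rule is steeper than this, so contractions can be improved upon. The question is by how much, on an arbitrary convex set.

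Exact solutions are unlikely to decide this. Even on an interval, the number of atoms of the least favorable prior grows faster than the length (Barletta and Dytso, 2026). Bounds are known for particular contractions. Linear shrinkage is within a factor 1.25 of minimax on intervals and on orthosymmetric, quadratically convex bodies (Donoho, Liu and MacGibbon, 1990). It loses an unbounded factor on $\ell_1$ balls, where soft thresholding succeeds (Donoho and Johnstone, 1994). Maximum likelihood can lose a factor $\sqrt n$ (Chatterjee, 2014), a failure that Kur, Putterman and Rakhlin (2023) traced to its bias. For general convex sets, Neykov (2023) determined the minimax rate in terms of local entropy, but his estimator is built from successive packings and is not a contraction. We know of no earlier result giving a rate optimal contraction on every convex set.

We prove that the minimax risk on any closed convex set is at least an absolute constant times the maximum risk of the best convexly penalized least squares estimator. Along the way we show that every compact convex set with minimax risk $k\ge1$ has global entropy $O(k)$ at scale $O(\sqrt k)$, once $O(k)$ dimensions are projected out.

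Several devices are borrowed. Lemma 3.1 uses the covering argument of Ruzsa (1999) and a product inequality of the kind in Artstein, Milman and Szarek (2004). Averaging random points is Maurey's method (Pisier, 1981), and Milman and Szarek (2000) studied the local width of convex hulls with small entropy. The duality in Lemma 4.2 is of the type used for weak transport by Gozlan and Juillet (2020).

Section 2 fixes notation. Section 3 gives the entropy reduction, Section 4 the main theorem, and Section 5 the examples.

**2. Notation.** Let $x=\theta+Z$, where $Z$ is standard normal in $\mathbb R^n$. Put
$$R(\theta,\delta)=E|\delta(x)-\theta|^2,\qquad R^*(K)=\inf_\delta\sup_{\theta\in K}R(\theta,\delta).$$
For a proper, lower semicontinuous, convex function $f$, let
$$\delta_f(x)=\arg\min_t\{\tfrac12|x-t|^2+f(t)\}.$$
Both $\delta_f(x)$ and $x-\delta_f(x)$ are contractions. A map has the form $\delta_f$ exactly when it is a contraction and the gradient of a convex function (Moreau, 1965).

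The letter $C$ denotes absolute constants, which may change from line to line. We write $B$ for the closed unit ball, $\|Q\|$ for the Hilbert–Schmidt norm of a matrix, and $\|W\|_2=(E|W|^2)^{1/2}$ for a random vector. A set is $r$-separated if its mutual distances exceed $r$. Let $H(A,r)$ be the logarithm of the largest size of an $r$-separated subset of $A$. The balls of radius $r$ about such a subset cover $A$. Hence, for $s<r$,
$$A\text{ has an }s\text{-separated subset }A'\text{ with }\operatorname{diam}A'\le2r\text{ and }\log|A'|\ge H(A,s)-H(A,r).\tag{2.1}$$

If $W$ is defined jointly with $Z$ and takes at most $e^h$ values, then
$$|E\langle Z,W\rangle|\le\sqrt{2h}\,\|W\|_2.\tag{2.2}$$
Indeed, Jensen's inequality applied to $e^{\langle v,Z\rangle}$ gives $|E(Z\mid W=w)|^2\le2\log(1/P(W=w))$, and (2.2) follows by the Cauchy–Schwarz inequality.

For a finite set $A$ put $w(A)=E\max_{a\in A}\langle Z,a\rangle$. Sudakov's inequality (Ledoux and Talagrand, 1991, Section 3.3) states that
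$$H(A,r)\le Cw(A)^2/r^2.\tag{2.3}$$

We also use the minimax theorem (Sion, 1958). It allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, provided the function is concave and upper semicontinuous in the first variable, and convex and continuous in the second. Our compact set will be a simplex, or the set of measurable maps from a probability space into a polytope, with the weak $L^2$ topology. In the latter case, concave norm continuous functions are upper semicontinuous.

**3. Reduction to a set of small entropy.** The goal of this section is Theorem 3.1, which requires three lemmas. Call a compact convex set $K=-K$ *$(k,\varepsilon)$-doubling* if
$$K\subset F+\tfrac12K+\varepsilon B\quad\text{for some finite }F\text{ with }|F|\le e^k.$$
Linear contractions preserve this property.

**Lemma 3.1.** *Let $K$ be compact and convex, let $A\subset K$ be nonempty, and let $r>0$.*

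(i) *There is a set $F$ with $\log|F|\le H(K,r/5)-H(K,r)$ and $K\subset F+\frac14(K-K)+\frac r4B$.*

(ii) *For every linear contraction $T$,*
$$H(K,r/2)\ge H(A,r)+H(TK,\ r+\operatorname{diam}TA).$$

(iii) *If $K$ is $(k,\varepsilon)$-doubling, then*
$$H(K,r)\le H(K,2r)+3k\qquad(r\ge8\varepsilon),\tag{3.1}$$
$$H(A,r)\le Ck\log(2+r^{-1}\operatorname{diam}A)\qquad(r\ge16\varepsilon).\tag{3.2}$$

**Proof.** (i) Let $S$ be a largest $r$-separated subset of $K$. Let $F\subset K$ be maximal such that the sets $y+\frac14S+\frac r8B$, $y\in F$, are disjoint. The points $y+s/4$ are $r/4$-separated and lie in $\frac54K$, so $\log|F|+\log|S|\le H(K,r/5)$. Maximality of $F$ gives the inclusion.

(ii) Take $r$-separated points $a_i\in A$. Take points $y_j\in K$ whose images under $T$ are $(r+\operatorname{diam}TA)$-separated. The points $(a_i+y_j)/2$ lie in $K$ and are $r/2$-separated.

(iii) Applying the definition three times covers $K$ by at most $e^{3k}$ translates of $\frac18K+2\varepsilon B$. Thus $K$ is covered by at most $e^{3k+H(K,2r)}$ balls of radius $r/4+2\varepsilon\le r/2$, which proves (3.1). For (3.2), use (ii) with $T=I$ and iterate (3.1). □

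The next lemma says that, at a scale much larger than $\varepsilon$, a large part of any separated set lies near a subspace of small dimension.

**Lemma 3.2.** *There is an absolute constant $\rho_0\in(0,1/4]$ with the following property. Let $0<\rho\le\rho_0$, with $1/\rho$ an integer, and put $D=16\rho^{-5}$. Let $K$ be $(k,1)$-doubling, $k>0$, and let $A\subset K$ be nonempty and $\sqrt\rho D$-separated, with diameter at most $D$. Then there are a subset $A'\subset A$ and an invertible linear contraction $T$ such that*
$$\log|A'|\ge\log|A|-k,\qquad\operatorname{diam}TA'\le2\sqrt\rho D,\qquad\log\frac1{|\det T|}\le Ck\log^2\frac1\rho.$$

**Proof.** Write $\ell=(\log(1/\rho))^{1/2}$. By (3.2), if $\rho_0$ is small,
$$\log|A|\le k/\rho^2,\qquad H(\operatorname{conv}A,\rho^5D)\le Ck\ell^2.\tag{3.3}$$
Only these two facts will be used, so we may translate and rescale to have $0\in A$ and $D=1$.

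Let $y(\cdot)$ be any measurable map into $\operatorname{conv}A$, and let $M=E[Z\,y(Z)^{\mathsf T}]$. We first show that
$$\operatorname{tr}M\le C\sqrt k\,\ell\,(\|M\|+\rho).\tag{3.4}$$
Put $N=\rho^{-4}$ and $Z_i=\rho Z+\sqrt{1-\rho^2}Z_i'$ for $i\le N$, where $Z,Z_1',\dots,Z_N'$ are independent standard normal vectors. Given these vectors, draw $a_i\in A$ independently, from a law that depends only on $Z_i$ and has mean $y(Z_i)$. Let $W$ be the average of the $a_i$. Then $E\langle Z,W\rangle=\rho\operatorname{tr}M$.

The $a_i$ are independent given $Z$, so $\|W-E(W\mid Z)\|_2^2\le1/N$. The Hermite expansion of $E(W\mid Z)$ is that of $y$, with the part of degree $j$ multiplied by $\rho^j$. The linear part of $y$ has norm $\|M\|$, and $|y|\le1$. Hence
$$\|W-EW\|_2^2\le\rho^2\|M\|^2+2\rho^4.$$
Round $W$ to the nearest point $W^*$ of a largest $\rho^5$-separated subset of $\operatorname{conv}A$. By (3.3), $W^*-EW$ takes at most $e^{Ck\ell^2}$ values, and $W-W^*$ takes at most $|A|^N\le e^{k/\rho^6}$ values. Applying (2.2) to each gives
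$$\rho\operatorname{tr}M\le C\sqrt k\,\ell\,(\rho\|M\|+3\rho^2)+\sqrt{2k}\,\rho^2,$$
which proves (3.4).

Now let $\lambda=\rho/(\sqrt k\,\ell)$. By the minimax theorem and (3.4),
$$\inf_Q\Big\{w((I-Q)A)+\frac\lambda2\|Q\|^2\Big\}=\max_y\Big\{\operatorname{tr}M-\frac{\|M\|^2}{2\lambda}\Big\}\le C\sqrt k\,\ell\rho,$$
where $Q$ ranges over all $n\times n$ matrices. So some $Q$ has $\|Q\|^2\le Ck\ell^2$ and $w((I-Q)A)\le C\sqrt k\,\ell\rho$. By (2.3), for small $\rho_0$,
$$H((I-Q)A,\sqrt\rho/4)\le Ck\ell^2\rho\le k.$$
Therefore some $A'\subset A$ has $\log|A'|\ge\log|A|-k$ and $\operatorname{diam}(I-Q)A'\le\sqrt\rho/2$.

Use the singular value decomposition to write $Q=Q_1+Q_2$, where $Q_1$ has rank at most $4\|Q\|^2$ and $Q_2$ has operator norm at most $1/2$. Let $V$ be the range of $(I-Q_2)^{-1}Q_1$. Since
$$v=(I-Q_2)^{-1}(I-Q)v+(I-Q_2)^{-1}Q_1v,$$
every $v\in A'-A'$ is within $\sqrt\rho$ of $V$. Let $T$ multiply $V$ by $\sqrt\rho$ and fix $V^\perp$. Then $|Tv|\le2\sqrt\rho$ on $A'-A'$, and $\log(1/\det T)=\frac12\ell^2\dim V\le Ck\ell^4$. □

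**Lemma 3.3.** *There is an absolute constant $\Gamma>1$ such that, if $K$ is $(k,\varepsilon)$-doubling with $k,\varepsilon>0$, then $PK$ is $(k/2,\Gamma\varepsilon)$-doubling for some orthogonal projection $P$ with $\dim\ker P\le Ck$.*

**Proof.** Rescale so that $\varepsilon=1$. Fix an integer $J\ge26$ for which $\rho=\frac14\,25^{-J}\le\rho_0$. With $D$ as in Lemma 3.2, put $\Gamma=D/2$ and $s=\sqrt\rho D=5^{-J}\Gamma$. Note that $s\ge32$. Choose an absolute constant $c>0$ so small that $c$ times the determinant bound of Lemma 3.2 is at most $k$.

For invertible linear contractions $T$ define
$$\Psi(T)=H(TK,16)+c\log(1/|\det T|)\ge0.$$
Choose $T$ with $\Psi(T)\le\inf\Psi+k$. Replacing $T$ by $(T^{\mathsf T}T)^{1/2}$, we may assume that it is positive definite. The set $L=TK$ is $(k,1)$-doubling.

Let $d$ be the number of eigenvalues of $T$ below $1/2$. Doubling these eigenvalues gives a contraction $T_1$, and by (3.1),
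$$H(T_1K,16)\le H(L,8)\le H(L,16)+3k.$$
The choice of $T$ now gives $cd\log2\le4k$, so $d\le Ck$.

We claim that
$$H(L,r/5)-H(L,r)\le k/2\quad\text{for some }0<r\le\Gamma.\tag{3.5}$$
Otherwise $H(L,s)-H(L,\Gamma)>Jk/2\ge13k$. By (2.1) and Lemma 3.2 there are then an $s$-separated set $A'\subset L$ and an invertible contraction $T'$ with
$$\log|A'|\ge12k,\qquad\operatorname{diam}T'A'\le2s,\qquad c\log(1/|\det T'|)\le k.$$
Apply Lemma 3.1(ii) to $(32/s)A'\subset L$ with $r=32$, and then apply (3.1) three times to $T'L$. This gives
$$H(L,16)\ge12k+H(T'L,96)\ge3k+H(T'L,16).$$
Thus $\Psi(T'T)\le\Psi(T)-2k$, a contradiction.

By (3.5) and Lemma 3.1(i), $L$ is $(k/2,\Gamma/4)$-doubling. Let $P$ project onto the span of the eigenvectors of $T$ with eigenvalue at least $1/2$. Its kernel has dimension $d$. Finally, $PK$ is the image of $L$ under $PT^{-1}$, which has operator norm at most 2. □

**Theorem 3.1.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $k=\max\{R^*(K),1\}$. There is an orthogonal projection $P$ such that*
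$$\dim\ker P\le Ck,\qquad H(P(K-K),C\sqrt k)\le Ck.$$

**Proof.** Let $r^2=200k$ and $\Delta=H(K,r/5)-H(K,r)$. By (2.1), $K$ contains at least $e^\Delta$ points that are $r/5$-separated and have pairwise Kullback–Leibler divergences at most $2r^2$. If $\Delta>0$, Fano's inequality gives
$$k\ge R^*(K)\ge\frac{r^2}{100}\Big(1-\frac{2r^2+\log2}{\Delta}\Big).$$
Hence $\Delta\le802k$. Taking differences in Lemma 3.1(i) shows that $L=K-K$ is $(k_0,\varepsilon)$-doubling, with $k_0=1604k$ and $\varepsilon=8\sqrt k$.

Apply Lemma 3.3 repeatedly, each time within the range of the preceding projection. We obtain projections $P_0=I,P_1,\dots$ with decreasing ranges, such that $P_jL$ is $(2^{-j}k_0,\Gamma^j\varepsilon)$-doubling. Stop at the first $J$ with $2^{-J}k_0<\log2$, and put $P=P_J$. Summing a geometric series gives $\dim\ker P\le Ck$.

At the last stage the set $F$ is a single point. So $\operatorname{diam}PL\le4\Gamma^J\varepsilon$, and $H(PL,8\Gamma^J\varepsilon)=0$. Moreover $PL$, being a projection of $P_jL$, is $(2^{-j}k_0,\Gamma^j\varepsilon)$-doubling for every $j\le J$. Using (3.1) between the scales $8\Gamma^j\varepsilon$ and $8\Gamma^{j+1}\varepsilon$, we get
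$$H(PL,8\varepsilon)\le\sum_{j<J}3\cdot2^{-j}k_0\lceil\log_2\Gamma\rceil\le Ck.\qquad\square$$

**4. Near minimaxity of least squares with a convex penalty.** Two lemmas lead to the main result, Theorem 4.1. In both, $L=-L$ is compact and convex and $H(L,\sqrt k)\le k$ for some $k>0$. Fix a set $S\subset L$ with $|S|\le e^k$, and a measurable map $q:L\to S$ with $|q(y)-y|\le\sqrt k$.

A *stationary step* is a random triple $(\theta,Z,\theta')$ in which $\theta$ and $\theta'$ have the same law on $S$, and $Z$ is standard normal and independent of $\theta$. Its *gain* and *drift* are
$$G=E\langle Z,\theta'\rangle,\qquad U=\|E(\theta'\mid\theta,Z)-\theta\|_2.$$
The jump $\theta'-\theta$ may be far larger than $U$. The next lemma shows that its size does not affect the bound on the gain.

**Lemma 4.1.** *Every stationary step satisfies $G\le62\sqrt k\,U+248k$.*

**Proof.** From the given step we construct another one, whose gain and drift satisfy
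$$G^*\ge2G-62(\sqrt k\,U+k),\qquad U^*\le\tfrac12U+3\sqrt k.\tag{4.1}$$
This suffices. For if $\Lambda=G-62\sqrt k\,U-248k$, then (4.1) gives $\Lambda^*\ge2\Lambda$. Every step has $\Lambda\le w(S)<\infty$, so iteration shows that $\Lambda\le0$.

*The new step.* Form the stationary Markov chain $(\theta_t,Z_t)_{t\in\mathbb Z}$ in which $Z_t$ is standard normal and independent of the past, and $\theta_t$ is drawn from the law of $\theta'$ given $(\theta,Z)=(\theta_{t-1},Z_t)$. Let $\mathcal Z$ be the $\sigma$-field generated by all the $Z_t$. Take 256 copies $(\theta^i_t)$ of the path $(\theta_t)$, conditionally independent given $\mathcal Z$, and let $\bar\theta_t$ be their average. Put
$$y_t=E(\theta_t\mid\mathcal Z),\qquad\eta_t=\tfrac12\big(\bar\theta_t-q(y_t)\big),\qquad Z^*=\tfrac14(Z_1+\dots+Z_{16}).$$
Convexity and symmetry give $\eta_t\in L$. The law of $\eta_t$ does not depend on $t$. The conditional law of $\theta_0$ given $\mathcal Z$ depends only on $(Z_t)_{t\le0}$, so $(\eta_0,y_0)$ is independent of $Z^*$. Hence $(q(\eta_0),Z^*,q(\eta_{16}))$ is a stationary step.

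*Its drift.* Let $d^i=E(\theta^i_{16}-\theta^i_0\mid\theta_0^i,\mathcal Z)$. Summing the 16 one-step drifts gives $\|d^i\|_2\le16U$. Given $\mathcal Z$, the $d^i$ are independent with mean $y_{16}-y_0$. Therefore their average $\bar d$ satisfies
$$\|\bar d-(y_{16}-y_0)\|_2\le U,\qquad\text{and also}\qquad\|y_{16}-y_0\|_2\le16U.\tag{4.2}$$
Let $\mathcal G$ be generated by $\mathcal Z$ and all the $\theta_0^i$. Then
$$E(\eta_{16}-\eta_0\mid\mathcal G)=\tfrac12\big(\bar d-q(y_{16})+q(y_0)\big),$$
which has norm at most $\frac12U+\sqrt k$ by (4.2). Rounding $\eta_0$ and $\eta_{16}$ adds at most $2\sqrt k$. Since $q(\eta_0)$ and $Z^*$ are $\mathcal G$-measurable, Jensen's inequality gives the bound on $U^*$.

*Its gain.* Let $u(\theta)=E(\theta'\mid\theta)-\theta$. This vector takes at most $e^k$ values, and $\|u(\theta)\|_2\le U$. For $1\le t\le16$, the Markov property and (2.2) give
$$E\langle Z_t,\theta_{16}\rangle=G+\sum_{j=t}^{15}E\langle Z_t,u(\theta_j)\rangle\ge G-16\sqrt{2k}\,U.$$
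Thus
$$E\langle Z^*,\bar\theta_{16}\rangle\ge4G-64\sqrt{2k}\,U.$$
Next, $q(y_{16})-q(y_0)$ takes at most $e^{2k}$ values, so by (2.2) and (4.2),
$$E\langle Z^*,q(y_{16})\rangle=E\langle Z^*,q(y_{16})-q(y_0)\rangle\le2\sqrt k\,(16U+2\sqrt k).$$
Finally, $q(\eta_{16})-\eta_{16}$ takes at most $e^{257k}$ values, so
$$|E\langle Z^*,q(\eta_{16})-\eta_{16}\rangle|\le\sqrt{514}\,k.$$
The last three displays yield
$$G^*\ge2G-(32\sqrt2+16)\sqrt k\,U-(2+\sqrt{514})k,$$
which completes (4.1). □

**Lemma 4.2.** *There is a proper, lower semicontinuous, convex $f$ with $R(\theta,\delta_f)\le Ck$ for all $\theta\in L$.*

**Proof.** For a probability vector $\mu$ on $S$, let $b(\mu)$ be its mean. For $\varphi:S\to\mathbb R$ and $\theta\in S$ define
$$J(\theta,\varphi)=E\max_\mu\Big\{\langle Z,b(\mu)-\theta\rangle-\tfrac12|b(\mu)-\theta|^2+\varphi(\theta)-\sum_s\mu(s)\varphi(s)\Big\}.$$
This is convex and continuous in $\varphi$.

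Fix a prior $\tau$ on $S$. Then $E_\tau J(\theta,\varphi)$ is a maximum over kernels $\mu(\cdot\mid\theta,Z)$, and we may exchange this maximum with the infimum over $\varphi$. For a fixed kernel the infimum is $-\infty$, unless a point $\theta'$ drawn from the kernel has law $\tau$. In that case $(\theta,Z,\theta')$ is a stationary step and the value is $G-\frac12U^2$. By Lemma 4.1,
$$\inf_\varphi E_\tau J(\theta,\varphi)\le\sup_{U\ge0}\{62\sqrt k\,U+248k-\tfrac12U^2\}=2170k.$$
A second use of the minimax theorem, now over $\tau$, gives one $\varphi$ with $J(\theta,\varphi)\le2171k$ for every $\theta\in S$.

Let
$$f(t)=\min\Big\{\sum_s\mu(s)\varphi(s):b(\mu)=t\Big\},$$
with $f=+\infty$ outside $\operatorname{conv}S$. This is a polyhedral convex function, and $f\le\varphi$ on $S$. For $\theta\in S$ and $x=\theta+Z$, put $g(t)=\frac12|x-t|^2+f(t)$. The maximum inside $J$ equals $\frac12|Z|^2+\varphi(\theta)-\min g$. By strong convexity of $g$,
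$$\tfrac12|Z|^2+\varphi(\theta)-\min g\ \ge\ g(\theta)-\min g\ \ge\ \tfrac12|\delta_f(x)-\theta|^2.$$
So $R(\theta,\delta_f)\le2J(\theta,\varphi)\le Ck$ on $S$.

For any penalty $f$, the error equals $Z-(x-\delta_f(x))$, and $x-\delta_f(x)$ is a contraction. Hence
$$R(\theta,\delta_f)^{1/2}\le R(\tilde\theta,\delta_f)^{1/2}+|\theta-\tilde\theta|\qquad\text{for all }\theta,\tilde\theta.\tag{4.3}$$
Taking $\tilde\theta=q(\theta)$ extends the bound to $L$. □

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $n$ and every nonempty closed convex $K\subset\mathbb R^n$, some proper, lower semicontinuous, convex $f$ satisfies*
$$\sup_{\theta\in K}R(\theta,\delta_f)\le C\,R^*(K).$$
*In particular, no estimator has maximum risk on $K$ below $1/C$ times that of the best contraction.*

**Proof.** Suppose first that $K$ is compact. By convexity it contains two points at distance $d=\min\{\operatorname{diam}K,1\}$. Testing between them gives
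$$R^*(K)\ge(d/2)^2\,\Phi(-d/2)\ge d^2/16,$$
where $\Phi$ is the standard normal distribution function. If $\operatorname{diam}K\le1$, a constant estimator in $K$ therefore suffices, and it has the form $\delta_f$.

Otherwise $R^*(K)\ge1/16$. Theorem 3.1 then supplies $k\le CR^*(K)$ and a projection $P$ such that $\dim\ker P\le k$ and $L=P(K-K)$ satisfies $H(L,\sqrt k)\le k$. Let $f_0$ be the penalty that Lemma 4.2 gives for $L$, within the range of $P$. Fix $\theta_0\in K$ and put $f(t)=f_0(P(t-\theta_0))$. The estimator $\delta_f$ leaves the component of $x$ in $\ker P$ unchanged. Thus, for $\theta\in K$,
$$R(\theta,\delta_f)=\dim\ker P+R(P(\theta-\theta_0),\delta_{f_0})\le Ck.$$

For unbounded $K$, apply this to $K_j=K\cap(\theta_0+jB)$, and note that $R^*(K_j)\le R^*(K)\le n$. The resulting contractions have bounded risk at $\theta_0$, so they are uniformly bounded on compact sets. A subsequence therefore converges locally uniformly. The limit is a contraction and the gradient of a convex function, so it is some $\delta_f$. Fatou's lemma gives the risk bound at each $\theta\in K$. □

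**Remark.** By (4.3), the same estimator is protected if the restriction is false:
$$R(\theta,\delta_f)^{1/2}\le(CR^*(K))^{1/2}+\operatorname{dist}(\theta,K)\qquad\text{for all }\theta\in\mathbb R^n.$$
The constant produced by our proof is very large, and we have not determined the best one.

**5. Limits to further improvement.** The Lipschitz constant in Theorem 4.1 cannot be lowered. If $\delta$ has Lipschitz constant $a<1$ on the line, then $E_m\delta-E_{-m}\delta\le2am$. Its maximum risk on $[-m,m]$ is therefore at least $(1-a)^2m^2$, whereas the minimax risk is at most one.

The next theorem shows that the slope bound cannot be transferred to the exact minimax estimator, even if one is replaced by a larger constant.

**Theorem 5.1.** *Fix $m>0$ and let $K=\operatorname{conv}\{me_1,\dots,me_n\}$. For all sufficiently large $n$, every minimax estimator on $K$ has Lipschitz constant at least $m^2/32$.*

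**Proof.** Since $K$ is compact, there is a permutation invariant least favorable prior $\tau$. Every minimax estimator agrees almost everywhere with its posterior mean $\delta$, and $\partial\delta_1/\partial x_1=\operatorname{Var}(\theta_1\mid x)$.

Under the uniform prior on the vertices, the Bayes risk is $m^2(1-Ep)$, where $p$ is the posterior probability of the true vertex. This $p$ is distributed as
$$e^{m^2+mZ_1}\Big/\Big(e^{m^2+mZ_1}+\sum_{i=2}^ne^{mZ_i}\Big),$$
so $Ep\to0$ as $n\to\infty$. Consequently
$$m^2-o(1)\le R^*(K)\le E_\tau|\theta|^2\le mE_\tau\max_i\theta_i.$$
By symmetry, $\tau(\theta_1>7m/8)\ge1/(2n)$ for large $n$. Since $E_\tau\theta_1=m/n$, we also have $\tau(\theta_1>m/4)\le4/n$.

At $x=te_1$ the posterior is proportional to $e^{t\theta_1-|\theta|^2/2}\,\tau(d\theta)$. Let $p_1(t),p_2(t),p_3(t)$ be the posterior probabilities that $\theta_1$ lies in $[0,m/4]$, $(m/4,3m/4]$ and $(3m/4,m]$. Then
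$$p_2(t)/p_3(t)\le8e^{m^2/2-tm/8}\le1\qquad\text{for }t\ge t_0,$$
where $t_0>0$ depends only on $m$.

For large $n$ we have $p_1(t_0)>1/2$, while $p_1(t)\to0$ as $t\to\infty$. So some $t\ge t_0$ has $p_1(t)=1/2$ and $p_3(t)\ge1/4$. At that point the posterior variance of $\theta_1$ is at least $p_1p_3(m/2)^2\ge m^2/32$. □

The description of the minimax rate by local entropy extends from convex to star-shaped sets (Prasadan and Neykov, 2024). Theorem 4.1 does not extend, even to a finite union of lines through the origin.

**Theorem 5.2.** *Let $\Theta=\{\theta\in\mathbb R^n:|\theta_i|=2^{1-i}|\theta_1|\text{ for all }i\}$. Then $R^*(\Theta)\le27$, but every contraction has maximum risk at least $n/2$ on $\Theta$.*

**Proof.** Take $\delta_i(x)=2^{1-i}|x_1|\operatorname{sign}(x_i)$. Its error in coordinate $i$ is at most $2^{1-i}|Z_1|$, plus $2|\theta_i|$ when $x_i$ has the wrong sign. Hence
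$$R(\theta,\delta)^{1/2}\le\sqrt{4/3}+2\Big(\sum_i\theta_i^2\,\Phi(-|\theta_i|)\Big)^{1/2}.$$
Each term of the sum is at most $\frac12\theta_i^2e^{-\theta_i^2/2}\le\frac12\min\{\theta_i^2,8/\theta_i^2\}$. The $\theta_i^2$ form a geometric progression with ratio $1/4$, so the sum is at most $\frac43\sqrt8<4$. This gives the upper bound.

Now let $\delta$ be a contraction. Fix $|\theta_1|$ and give the coordinates of $\theta$ independent uniform signs. Condition on all $x_j$ with $j\ne i$. Then $\delta_i$ is a contraction $g$ of $x_i$ alone, and $\theta_i=\pm a$ with equal probabilities, where $a=2^{1-i}|\theta_1|$. For $0\le z\le a$,
$$\big(a-g(a-z)\big)+\big(g(-a+z)+a\big)\ge2z,$$
so the squares of these two errors sum to at least $2z^2$. The average risk in coordinate $i$ is thus at least $E[Z_i^2;\,0\le Z_i\le a]$. This tends to $1/2$ as $|\theta_1|\to\infty$, and summing over $i$ completes the proof. □

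Since the contraction $\delta(x)=x$ has risk $n$, the lower bound in Theorem 5.2 is within a factor of two of the largest possible.
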